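# The Sharp Trade-off Between Manhattan and Euclidean Cost in Constrained Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained optimal transport (OT) makes it possible to trace the Pareto front between the Manhattan cost and the squared Euclidean cost of a transport plan. We determine how steep this front can be in the plane. Let the source be any density on a square whose largest and smallest values differ by a factor of at most $\kappa$, and let the target be any probability measure on the square. We show that keeping the squared Euclidean cost within a factor $1+\delta$ of its optimum multiplies the least attainable Manhattan cost by $\delta^{-(\sqrt\kappa-1)/2+o(1)}$ in the worst case. The upper bound rests on a moment inequality for the Brenier map, which we prove in its exact range of exponents with no continuity or smallness assumption. The main step shows that local averages of the displacement and the mass flux satisfy, up to controlled errors, the same ellipticity inequality as in the linearized problem, with the same constant. This makes the sharp theory of Beltrami operators available for nonlinear transport.

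## 1 Introduction

An optimal transport plan depends on the ground cost, and applications often care about more than one cost. Tang et al. (2024) give a Sinkhorn-type algorithm for OT with linear side constraints. They use it to compute, for a pair of images, the least Manhattan cost under a budget on the squared Euclidean cost. With the budget written relative to its smallest feasible value $W_2^2$, the problem is

$$
F(\delta)=\min_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|_1\,d\pi
\quad\text{subject to}\quad \int|x-y|^2\,d\pi\le(1+\delta)W_2^2. \tag{1}
$$

Here $\Pi(\mu,\nu)$ is the set of plans from the source $\mu$ to the target $\nu$. As $\delta$ grows, $F(\delta)$ decreases to the unconstrained Manhattan optimum $W_1$. On the line the monotone plan minimizes both costs, so $F$ is constant. In the plane the two costs compete, which raises a question:

> **How much Manhattan cost can a nearly tight Euclidean budget force?**

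The answer is a power of $\delta$ that is determined by the contrast $\kappa$ of the source, the ratio of its largest to its smallest density:

$$
\boxed{\ \sup_{\mu,\nu}\ \frac{F(\delta)}{W_1}=\delta^{-\frac{\sqrt\kappa-1}{2}+o(1)}\qquad(\delta\to0).\ }
$$

For example, the worst-case front grows more slowly than any power for a uniform source, and like $1/\delta$ for contrast $9$.

The exponent comes from planar conductivity. When $\nu$ is infinitesimally close to $\mu=m\,dx$, quadratic OT reduces to a linear equation for the operator $\operatorname{div}(m\nabla\,\cdot\,)$, whose critical integrability exponents are known. For a general target this reduction fails, because $m$ may oscillate on the scale of the displacement. Our main observation is that, after averaging, this nonlinear effect does not enlarge the ellipticity ratio.

### 1.1 Contributions

- We identify the worst-case exponent of the front (1) for every contrast $\kappa$ (Theorem 1).
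- We construct plans that attain the upper bound, by rerouting the first part of each Brenier displacement (Section 3).
- We prove that the Brenier map satisfies $\int|T(x)-x|^q\,d\mu\le CW_1^{2-q}W_2^{2q-2}$, uniformly over sources of contrast $\kappa$ and all targets. For $q\in[1,2]$ this holds exactly when $q>2\sqrt\kappa/(\sqrt\kappa+1)$ (Theorem 3).
- We show that the lower bound is attained by smooth densities and persists on fine pixel grids. If the source may vanish, no bound holds at all (Section 5).

### 1.2 Related literature

**Constrained optimal transport.** Solvers for OT with side constraints include those of Benamou et al. (2015), Tang et al. (2024) and Hiew et al. (2024). The Lagrangian of (1) is the elastic cost used by Cuturi et al. (2023) to obtain sparse displacements. These works concern the computation and structure of plans. We know of no earlier determination of the growth of $F(\delta)/W_1$.

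**Estimates for transport maps.** Bouchitté et al. (2007) bound the largest displacement by a power of the transport cost, and we use a monotonicity argument of the same kind. Peyre (2018) compares $W_2$ with a negative Sobolev norm up to a constant factor, which is too coarse for a budget $1+\delta$. The closest nonlinear work is the large-scale linearization theory of Goldman, Huesmann and Otto (2021). Goldman, Koch and Trevisan (2026) extend it to $p$-costs and obtain higher moment bounds for random matchings. That theory assumes marginals that are locally close to constant densities. Here the source may oscillate by a factor $\kappa$ at every scale, and the answer depends on $\kappa$.

**Critical exponents in conductivity.** The $L^p$ theory for measurable coefficients begins with Meyers (1963). The sharp planar exponents come from Astala (1994); see Leonetti and Nesi (1997) and Astala, Iwaniec and Saksman (2001), whose theorem we use. Faraco (2003) and Astala, Faraco and Székelyhidi (2008) proved sharpness for scalar coefficients with staircase laminates, following a proposal of Milton. Our lower bound adapts their construction. The critical exponent is therefore theirs in the linear setting. Our contribution is to prove that it governs nonlinear transport, and to derive the front from it.

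## 2 Theoretical foundations of the Pareto front

**Notations.** Let $\Omega=[0,1]^2$, and let $|\cdot|$ be the Euclidean norm, so that $|z|\le\|z\|_1\le\sqrt2|z|$. For a plan $\pi$, put
$$
c_1(\pi)=\int\|x-y\|_1\,d\pi,\qquad c_2(\pi)=\int|x-y|^2\,d\pi .
$$
Their minima over $\Pi(\mu,\nu)$ are $W_1$ and $W_2^2$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and on the exponents in the statement at hand.

**Background.** For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of probability measures $m\,dx$ on $\Omega$ with $\operatorname{ess\,sup}m\le\kappa\operatorname{ess\,inf}m$. Throughout, $\mu\in\mathcal M_\kappa$, and $\nu\ne\mu$ is an arbitrary probability measure on $\Omega$. By Brenier (1991), the minimizer of $c_2$ is induced by the gradient $T$ of a convex function. We write $v(x)=T(x)-x$ and set

$$
K=\sqrt\kappa,\qquad k=\frac{K-1}{K+1},\qquad p_\kappa=1+k=\frac{2K}{K+1},\qquad
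\alpha_\kappa=\frac{p_\kappa-1}{2-p_\kappa}=\frac{K-1}{2}.
$$

**The worst-case front.** Let $\Lambda_\kappa(\delta)$ be the supremum of $F(\delta)/W_1$ over all such $\mu$ and $\nu$.

**Theorem 1.** *For every $\kappa\ge1$ and $\epsilon>0$ there are $c=c(\kappa)>0$ and $C=C(\kappa,\epsilon)$ such that*
$$
c\,\delta^{-\alpha_\kappa}\le\Lambda_\kappa(\delta)\le C\,\delta^{-\alpha_\kappa-\epsilon}\qquad(0<\delta\le1).
$$
*Moreover, $\Lambda_1(\delta)\ge c\log(1/\delta)$. Both lower bounds hold already for smooth densities.*

The proof is completed in Appendix E. The last bound shows that $\epsilon$ cannot be dropped when $\kappa=1$.

**Pixel grids.** Theorem 1 applies directly to images viewed as piecewise constant densities, with constants independent of the resolution.

Suppose instead that the masses sit at the centers of an $n\times n$ grid of pixels, with source contrast at most $\kappa$. Spreading both marginals uniformly over their pixels does not increase $W_1$ or $W_2$. Moving a plan back to the centers changes each displacement by at most $1/n$ in each coordinate. Hence there is a transport matrix with
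$$
\sqrt{c_2}\le\sqrt{1+\delta}\,W_2+\sqrt2/n,\qquad c_1\le C\delta^{-\alpha_\kappa-\epsilon}W_1+2/n .
$$
Conversely, discretize a fixed pair $(\mu,\nu)$ and let $F_n$ be the resulting front. The two optimal costs converge as $n\to\infty$, and weak compactness of plans gives $\liminf_nF_n(\delta)\ge F(\delta)$. The lower bounds therefore persist on fine grids.

## 3 Main construction

**Main idea of the construction.** The Brenier map can have a large Manhattan cost because it moves a great deal of mass by very short distances. These moves contribute little to the squared cost. We replace them by moves that are still short but are efficient for the Manhattan cost. The following proposition, proved in Appendix A, supplies the replacement.

**Proposition 1.** *Let $\mu\in\mathcal M_\kappa$, and let $\nu'$ be a probability measure on $\Omega$. Suppose some plan in $\Pi(\mu,\nu')$ moves no mass farther than $t>0$. Then some $\pi'\in\Pi(\mu,\nu')$ moves no mass farther than $Ct$ and satisfies $c_1(\pi')\le CW_1(\mu,\nu')$.*

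**Construction detail.** Given a threshold $t>0$, proceed in three steps.

1. Stop each particle after distance $t$. That is, set $T^t(x)=x+\min(1,t/|v(x)|)\,v(x)$ and $\nu'=T^t_\#\mu$.
2. Choose $\pi'\in\Pi(\mu,\nu')$ by Proposition 1.
3. Glue $\pi'$ to $(T^t,T)_\#\mu$ along $\nu'$, and call the resulting plan $\pi_t\in\Pi(\mu,\nu)$.

**Cost analysis.** Let $I(t)=\int(|v|-t)_+\,d\mu$. The triangle inequality gives $W_1(\mu,\nu')\le W_1+\sqrt2\,I(t)$.

Each move of $\pi_t$ has two legs. The first has length at most $Ct$ and mean length at most $C(W_1+I(t))$. The length of the second is distributed as $(|v|-t)_+$, so it has mean $I(t)$ and second moment at most $W_2^2$. Adding the two lengths and expanding the square gives

$$
c_1(\pi_t)\le C\big(W_1+I(t)\big),\qquad c_2(\pi_t)\le W_2^2+Ct\big(W_1+I(t)\big). \tag{2}
$$

It remains to bound $I(t)$.

## 4 Displacement analysis

We measure the displacement by a truncated energy. For $1<p<2$ and $t>0$, let
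$$
\Phi_t(s)=\min\big(s^2,\ t^{2-p}s^p\big),\qquad H(t)=\int\Phi_t(|v|)\,d\mu .
$$
The next theorem, proved in Appendix B, states how quickly this energy falls when the truncation level is lowered.

**Theorem 2.** *Let $p_\kappa<p<2$. For all $0<t\le\lambda$,*
$$
H(t)\le C\Big(\frac t\lambda\Big)^{2-p}H(\lambda)+C\lambda W_1. \tag{3}
$$

The idea of the proof is as follows. Normalize $1\le m\le\kappa$. At each point, the pair $(E,j)=(v,mv)$ lies in the cone

$$
|j|^2+\kappa|E|^2\le(\kappa+1)\,E\cdot j. \tag{4}
$$

The linear theory applies to a gradient $E$ and a divergence-free field $j$ that satisfy (4). Even where $\nu=\mu$, the field $mv$ is close to divergence free only after averaging over lengths much larger than $|v|$. The cone is not convex, so averaging could destroy (4). We show that convexity of the Brenier potential preserves (4) with the same $\kappa$, up to errors that are small at a suitable averaging scale.

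Iterating (3) gives the positive half of the following result, which is proved in Appendix D.

**Theorem 3.** *Let $\kappa\ge1$ and $1\le q\le2$. The inequality*
$$
\int|T(x)-x|^q\,d\mu\le C\,W_1^{2-q}\,W_2^{2q-2} \tag{5}
$$
*holds for all $\mu\in\mathcal M_\kappa$ and all $\nu$, with some $C=C(\kappa,q)$, if and only if $q>p_\kappa$.*

Together with Hölder's inequality, (5) also bounds the endpoint of the front: $F(0)\le CW_1^{\theta}W_2^{1-\theta}$ for every $0\le\theta<1/\sqrt\kappa$.

## 5 Extremal examples

**Layered sources.** The extremal densities consist of horizontal and vertical stripes nested across many scales. They are constructed in Appendix C.

**Proposition 2.** *For every $\kappa\ge1$ and integer $N\ge2$, there are $\mu\in\mathcal M_\kappa$ and $\nu$ with smooth densities, and a number $\tau>0$, such that*
$$
W_1\le C\tau N^{1-p_\kappa},\qquad W_2^2\le C\tau^2N^{2-p_\kappa},\qquad
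\int|v|^q\,d\mu\ge c\,\tau^q\sum_{n=1}^{N-1}n^{q-p_\kappa-1}\quad(1\le q\le2).
$$
*In addition, $F(\delta)\ge\int|v|\,d\mu-\sqrt{2\delta}\,W_2$ for all $\delta\ge0$. The constants depend only on $\kappa$.*

**Sources that vanish.** Without a positive background density, no bound in terms of $\delta$ alone is possible.

Take a lattice path $z_0,\dots,z_n$ that goes up, then right by $D$ steps, then down to its initial height. Let $\mu$ be uniform on $z_0,\dots,z_{n-1}$ and $\nu$ uniform on $z_1,\dots,z_n$. Then $W_1\le D/n$ and $W_2\le1$.

Under any plan, the index increases by $1$ on average. We have $|i-j|=\|z_i-z_j\|_1$ unless the two points lie on opposite vertical legs, in which case $|z_i-z_j|\ge D$. Every plan therefore satisfies $1\le c_1+nc_2/D^2$. Take $D\asymp n^{3/4}$. For each fixed $\delta$ and all large $n$, we get $F(\delta)\ge\frac12\ge cn^{1/4}W_1$. Rescaling puts the example inside $\Omega$.

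## 6 Conclusion

The worst-case Pareto front between Manhattan and squared Euclidean cost in the plane has exponent $(\sqrt\kappa-1)/2$. The exponent is attained by smooth targets close to the source, and allowing distant or singular targets does not increase it.

We do not determine the subpolynomial factor in Theorem 1. We also leave open the exponent in dimension three and higher, where the Beltrami theory is not available.

## Appendix A. Proof of Proposition 1

Proposition 1 and Theorem 2 are homogeneous in the total mass. In Appendices A and B we therefore multiply both marginals by a constant so that $1\le m\le\kappa$.

Let $\gamma\in\Pi(\mu,\nu')$ minimize $c_1$, with value $W$. Let $C_0\ge4$ be a constant to be fixed below, and put $n=\lfloor1/(C_0t)\rfloor$. If $n\le1$, the diameter of $\Omega$ is at most $Ct$, and we take $\pi'=\gamma$. Otherwise set $L=1/n\in[C_0t,2C_0t]$.

**A grid.** For $\xi$ uniform in $[0,L/2]^2$, cut $\Omega$ along the lines $x_1=iL+\xi_1$ and $x_2=iL+\xi_2$, for $1\le i<n$. This partitions $\Omega$ into cells with sides in $[L/2,3L/2]$, and the cells form a grid graph.

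Let $D(x,y)$ be the graph distance between the cells of $x$ and $y$. Its mean over $\xi$ is at most $2\|x-y\|_1/L$. We may therefore fix $\xi$ so that $\int D\,d\gamma\le2W/L$.

**A flow.** We claim that there is a flow $f$ on oriented edges, with net outflow $\mu(Q)-\nu'(Q)$ at each cell $Q$, such that
$$
0\le f\le L^2/16,\qquad \sum f\le CW/L .
$$
By linear programming duality, it suffices to show that every function $\zeta$ on cells satisfies

$$
\sum_Q\zeta(Q)\big(\mu(Q)-\nu'(Q)\big)\le\frac{CW}{L}+\frac{L^2}{16}X,
\qquad X=\sum_e\big(|\nabla\zeta(e)|-1\big)_+ , \tag{6}
$$

where $e$ ranges over unoriented edges.

We use Lipschitz truncation (Acerbi and Fusco, 1984). Put $G(Q)=\sum_{e\ni Q}(|\nabla\zeta(e)|-1)_+$, and let $M$ be the maximal operator on the grid. The Poincaré inequality on boxes, telescoped over dyadic sizes, gives the standard bound
$$
|\zeta(Q)-\zeta(Q')|\le C\,D(Q,Q')\big(1+MG(Q)+MG(Q')\big).
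$$
The set $\{MG>1\}$ contains at most $CX$ cells, and $\zeta$ is $C$-Lipschitz on its complement. Let $\zeta_1$ be a $C$-Lipschitz extension from that complement, or $\zeta_1=0$ if the complement is empty. The function $\zeta_2=\zeta-\zeta_1$ vanishes outside $\{MG>1\}$, so $\sum_e|\nabla\zeta_2(e)|\le CX$.

The contribution of $\zeta_1$ to the left side of (6) is at most $C\int D\,d\gamma\le CW/L$.

For $\zeta_2$, use the plan whose moves have length at most $t$, and route each move along a shortest path of cells. A move that changes cell starts within distance $t$ of a cut line and uses at most two edges. Each edge therefore carries mass at most $CtL$, and $\zeta_2$ contributes at most $CtLX$. The constant here does not depend on $C_0$, so a large $C_0$ gives (6).

**A plan.** Let $o_Q$ and $i_Q$ be the total outflow and inflow of $f$ at $Q$. Since $o_Q\le L^2/4\le\mu(Q)$, we have
$$
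r_Q:=\mu(Q)-o_Q=\nu'(Q)-i_Q\ge0 .
$$
Put $g_Q=\gamma(Q\times Q)$, and keep the multiple of $\gamma|_{Q\times Q}$ that has mass $\min(g_Q,r_Q)$. The unused source and target masses in $Q$ are then $o_Q+(r_Q-g_Q)_+$ and $i_Q+(r_Q-g_Q)_+$.

Couple the unused parts by product measures, sending mass $f(Q,Q')$ from $Q$ to $Q'$ and mass $(r_Q-g_Q)_+$ within $Q$. The total mass coupled in this way is at most
$$
\sum f+\sum_Q\big(\mu(Q)-g_Q\big)\le\sum f+\int D\,d\gamma\le CW/L .
$$
Every move of the resulting plan has length at most $4L\le Ct$. Its Manhattan cost is at most $W+CW$. ∎

## Appendix B. Proof of Theorem 2

We may assume $\kappa>1$, since $\kappa$ can be increased slightly while keeping $p_\kappa<p$.

### Step 1. Reflection and potentials

Let $\gamma$ minimize $c_1$. Extend $\mu$, $\nu$, $\gamma$ and the Brenier plan to $\mathbb R^2$ by summing their images under the group generated by the reflections in the sides of $\Omega$.

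The folding map $\mathbb R^2\to\Omega$ is 1-Lipschitz, so the extended Brenier plan has cyclically monotone support. Hence $T=\nabla\psi$ for a convex function $\psi$ on $\mathbb R^2$. The fields $v$ and $mv$ are bounded and $2\mathbb Z^2$-periodic, and by symmetry they have mean zero. Norms and measures of sets below refer to one period cell $\mathbb T$.

Define
$$
u(x)=\psi(x)-\tfrac12|x|^2,\qquad w(y)=\min_x\Big(u(x)+\tfrac12|x-y|^2\Big),\qquad h=u-w\ge0 .
$$
These functions are periodic and Lipschitz, and $\nabla u=v$. The minimum is attained exactly at those $x$ with $y\in\partial\psi(x)$, and $\nabla w(y)=y-x$ for almost every $y$. In particular,

$$
w(Tx)=u(x)+\tfrac12|v(x)|^2,\qquad w(Tx)-w(x)=\tfrac12|v(x)|^2+h(x). \tag{7}
$$

### Step 2. Linear estimates

Fix $0<t\le\lambda$, and write
$$
[f]=\int_{\mathbb T}\Phi_t(|f|),\qquad \mathcal D=(t/\lambda)^{2-p}H(\lambda)+\lambda W_1 .
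$$
Our goal is $[v]\le C\mathcal D$. The function $r\mapsto\Phi_t(\sqrt r)$ is concave, and
$$
[f+g]\le4[f]+4[g],\qquad [af]\le\max(a,a^2)[f]\quad(a\ge0).
$$

Suppose a sublinear operator $\mathcal T$ is bounded on $L^{p_1}$ and $L^{p_2}$, where $p_1<p$ and $p_2>2$. Then $[\mathcal Tf]\le C[f]$, uniformly in $t$. To see this, integrate the Marcinkiewicz bound
$$
|\{|\mathcal Tf|>s\}|\le Cs^{-p_1}\int_{|f|>s}|f|^{p_1}+Cs^{-p_2}\int_{|f|\le s}|f|^{p_2}
$$
against $\Phi_t'(s)\,ds$, and use $p\Phi_t\le s\Phi_t'\le2\Phi_t$.

This applies to the periodic versions of three classical operators (Stein, 1970): the maximal operator $M$, Littlewood–Paley square functions, and $\mathcal Q=\nabla\Delta^{-1}\operatorname{div}$. The operators $M$ and $\mathcal Q$ are also of weak type $(1,1)$.

The sharp linear input is the following result.

**Theorem (Astala, Iwaniec and Saksman, 2001).** *Let $\mathcal B$ be the Beurling transform, so that $\mathcal Bf_{\bar z}=f_z$ for $f\in C_c^\infty(\mathbb C)$. If $\|\sigma\|_\infty\le k<1$ and $1+k<r<1+1/k$, then $I-\sigma\mathcal B$ is invertible on $L^r(\mathbb C)$, and the norm of its inverse is bounded in terms of $k$ and $r$.*

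The inverses for two such exponents agree on the intersection of the two spaces. Indeed, $(I-s\sigma\mathcal B)^{-1}$ is analytic in $s\in[0,1]$ on each space, and for small $s$ both are given by the same Neumann series.

Define
$$
\operatorname{def}(E,J)=\big(|J-KE|-k|J+KE|\big)_+ .
$$
This function is Lipschitz and positively homogeneous. It measures the failure of (4), because

$$
|J-KE|^2-k^2|J+KE|^2=(1-k^2)\big(|J|^2+\kappa|E|^2-(\kappa+1)E\cdot J\big). \tag{8}
$$

**Lemma 1.** *Let $E$ and $J$ be smooth periodic fields of mean zero, with $E$ a gradient and $J$ divergence free. Then $[E]+[J]\le C[\operatorname{def}(E,J)]$.*

*Proof.* Write $E=\nabla U$ and $J=(\partial_2S,-\partial_1S)$ with $U,S$ periodic. The function $f=KU+iS$ satisfies $2|f_{\bar z}|=|J-KE|$ and $2|f_z|=|J+KE|$.

First consider any compactly supported smooth $f$. We can write $f_{\bar z}=\sigma f_z+g$, with $|\sigma|\le k$ and $|g|=(|f_{\bar z}|-k|f_z|)_+$. Then $f_{\bar z}=(I-\sigma\mathcal B)^{-1}g$ and $f_z=\mathcal Bf_{\bar z}$. Interpolation with $1+k<p_1<p$ and $2<p_2<1+1/k$ gives
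$$
\int_{\mathbb C}\Phi_t(|Df|)\le C\int_{\mathbb C}\Phi_t(|g|).
$$
For our periodic $f$, apply this inequality to $\chi(\cdot/L)f$, where $\chi$ is a fixed cutoff. Divide by $L^2$ and let $L\to\infty$. ∎

### Step 3. Averages and error terms

Fix a smooth radial probability density $\varphi$, supported in the unit ball and positive on the closed ball of radius $1/2$. Write $\varphi^R=R^{-2}\varphi(\cdot/R)$ and $f_R=f*\varphi^R$.

Let $R\ge\lambda$. All constants below are independent of $R$. Put
$$
E=v_R,\qquad j=(mv)_R,\qquad V_r(z)=\Big(\operatorname*{avg}_{B(z,r)}|v|^2\Big)^{1/2},\qquad V=V_{3R}.
$$
Jensen's inequality, and a covering of $B(0,3R)$ by boundedly many balls of radius $R/2$, give

$$
[v]\le[V]\le C[V_{R/2}]. \tag{9}
$$

We need three error terms.

*Long displacements.* Let $a(z)$ be the supremum of $|x-y|$ over the pairs $y\in\partial\psi(x)$ for which $x$ or $y$ lies in $B(z,3R)$. Put $b=a\mathbf 1_{a>\lambda}$.

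Take $y\in\partial\psi(x)$ with $d=|y-x|>0$. For almost every $x'\in B(\frac{x+y}2,\frac d4)$, monotonicity gives
$$
v(x')\cdot(x'-x)\ge(y-x)\cdot(x'-x)-|x'-x|^2\ge\tfrac3{16}d^2 .
$$
Since $|x'-x|\le 3d/4$, we have $|v|\ge d/4$ on this ball.

It follows that $a(z)>s\ge\lambda$ implies $M\mathbf 1_{|v|>s/4}(z)\ge c(\lambda/R)^2$. Hence $|\{a>s\}|\le C(R/\lambda)^2|\{|v|>s/4\}|$ for $s\ge\lambda$. Integrating in $s$ yields

$$
[b]\le t^{2-p}\|b\|_p^p\le C(R/\lambda)^2\,t^{2-p}\int_{|v|>\lambda/4}|v|^p\le C(R/\lambda)^2\,\mathcal D. \tag{10}
$$

*Difference of the marginals.* Let $\Sigma=\iint_0^1|x-y|\,\delta_{(1-s)x+sy}\,ds\,d\gamma$. This measure has mass at most $4W_1$ per period. Every Lipschitz function $\zeta$ supported in $B(z,R)$ satisfies

$$
\Big|\int\zeta\,d(\nu-\mu)\Big|\le\operatorname{Lip}(\zeta)\,\Sigma(B(z,R)). \tag{11}
$$

Put $g(z)^2=\lambda R^{-2}\Sigma(B(z,R))$. Then $[g]\le\|g\|_2^2\le C\lambda W_1$.

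*Distance from an affine function.* Put $\ell_z(x)=u_R(z)+E(z)\cdot(x-z)$ and
$$
\beta(z)=R^{-1}\Big(\operatorname*{avg}_{B(z,2R)}|u-\ell_z|^2\Big)^{1/2}.
$$

We collect the errors in the function $\rho\ge0$ defined by
$$
\rho^2=V\beta+(\lambda/R)V^2+g^2+b^2 .
$$

### Step 4. Averaging preserves the ellipticity constant

**Lemma 2.** *At every point, $\operatorname{def}(E,j)\le C\rho$ and $V_{R/2}\le C(|E|+|j|+\rho)$.*

*Proof.* If $a(z)>\lambda$, then $|E|$, $|j|$ and $V_{R/2}$ are all at most $\kappa b$ at $z$, and both claims follow.

Assume now that $a(z)\le\lambda$. Then $u$ and $w$ are $\lambda$-Lipschitz on $B(z,3R)$. All averages below are evaluated at $z$. We bound the energy
$$
\mathcal E=\Big(m\big(\tfrac12|v|^2+h\big)\Big)_R
$$
from both sides.

*Upper bound.* This part is a finite-displacement form of the div–curl argument (Murat, 1978). Put $\phi=\varphi^R(\cdot-z)$ and $\tilde w=w-\ell_z$. By (7) and $T_\#\mu=\nu$,
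$$
\begin{aligned}
\mathcal E-E\cdot j&=\int_{\mathbb R^2}\phi(x)\big(\tilde w(Tx)-\tilde w(x)\big)\,d\mu\\
&=\int_{\mathbb R^2}\phi\tilde w\,d(\nu-\mu)-\int_{\mathbb R^2}\big(\phi(Tx)-\phi(x)\big)\tilde w(Tx)\,d\mu .
\end{aligned}
$$

On $B(z,R)$ we have $0\le h\le\lambda^2$, $|\tilde w|\le C\lambda R$ and $|\nabla\tilde w|\le2\lambda$. Thus $\operatorname{Lip}(\phi\tilde w)\le C\lambda R^{-2}$. By (11), the first integral in the last line is at most $Cg^2$.

The integrand of the second vanishes unless $x$ or $Tx$ lies in $B(z,R)$. In that case $|v(x)|\le\lambda$ and $x\in B(z,2R)$. Moreover, by (7),
$$
|\phi(Tx)-\phi(x)|\le CR^{-3}|v(x)|,\qquad |\tilde w(Tx)|\le|u(x)-\ell_z(x)|+2\lambda|v(x)| .
$$
The Cauchy–Schwarz inequality now gives

$$
\mathcal E\le E\cdot j+C\rho^2. \tag{12}
$$

Since $h\ge0$, we have $\mathcal E\ge cV_{R/2}^2$. This proves the second claim.

*Lower bound.* For a vector $e$ with $|e|\le\lambda$, consider the Bregman divergence
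$$
B_e(x)=\psi(x-e)-\psi(x)+e\cdot\nabla\psi(x)=u(x-e)-u(x)+e\cdot v(x)+\tfrac12|e|^2 .
$$
It has three properties.

- Convexity of $\psi$ gives $B_e\ge0$.
- The inequality $w(x)\le u(x-e)+\frac12|e|^2$ gives $h\ge e\cdot v-B_e$.
- Since $|D^2u_R|\le C\lambda/R$ on $B(z,R)$, Taylor's formula gives $(B_e)_R\le\frac12(1+C\lambda/R)|e|^2$.

Choose the constant vectors $E=E(z)$ and
$$
e=\frac{j-E}{\kappa-1}=\Big(\frac{m-1}{\kappa-1}\,v\Big)_R ,
$$
both of length at most $\lambda$. Put $Z=|E|^2+(\kappa-1)|e|^2$, and note that $Z\le CV^2$. The first two properties give, pointwise,
$$
mh=h+(m-1)h\ \ge\ E\cdot v-B_E+(m-1)\,e\cdot v-(\kappa-1)B_e .
$$
Averaging and using the third property, we obtain $(mh)_R\ge\frac12(1-C\lambda/R)Z$.

Next, $m|v|^2\ge|v|^2+|(m-1)v|^2/(\kappa-1)$, so Jensen's inequality gives $(m|v|^2)_R\ge Z$. Combining the two bounds,

$$
\mathcal E\ge Z-C(\lambda/R)V^2. \tag{13}
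$$

By (12) and (13),
$$
|j|^2+\kappa|E|^2-(\kappa+1)E\cdot j=(\kappa-1)(Z-E\cdot j)\le C\rho^2 .
$$
The first claim follows from (8) and the inequality $(r-s)_+^2\le(r^2-s^2)_+$ for $r,s\ge0$. ∎

### Step 5. The averaged flux is almost divergence free

**Lemma 3.** *There is a smooth, periodic, divergence-free field $J$ of mean zero such that $[j-J]\le C(\lambda/R)[v]+C\mathcal D$.*

*Proof.* The flux of a plan $\pi$ is the vector measure
$$
\mathcal F_\pi=\iint_0^1(y-x)\,\delta_{(1-s)x+sy}\,ds\,d\pi .
$$
Its divergence is $\mu-\nu$. Let $\hat j=(\mathcal F_\pi)_R$ for the Brenier plan. This field has the same mean as $mv$, namely zero.

The moves with $|v|\le\lambda$ contribute at most $C(\lambda/R)Mv$ to $|\hat j-j|$, by the Lipschitz bound on $\varphi^R$.

For the remaining moves, put $T_s=\mathrm{id}+sv$. Monotonicity gives $|T_sx-T_sx'|\ge(1-s)|x-x'|$, and so $(T_s)_\#dx\le(1-s)^{-2}dx$. Testing against $L^{p'}$, where $p'=p/(p-1)$, shows that the flux of these moves has $L^p$ norm at most
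$$
\kappa\,\|v\mathbf 1_{|v|>\lambda}\|_p\int_0^1(1-s)^{-2/p'}\,ds .
$$
The integral is finite because $p'>2$. The contribution of the same moves to $j$ has $L^p$ norm at most $\kappa\|v\mathbf 1_{|v|>\lambda}\|_p$. Therefore
$$
|\hat j-j|\le C(\lambda/R)Mv+r,\qquad \|r\|_p^p\le C\lambda^{p-2}H(\lambda).
$$
Together with $|j|\le CMv$, this gives
$$
[\hat j-j]\le C(\lambda/R)[v]+C\mathcal D,\qquad \int_{\mathbb T}\Phi_\lambda(|\hat j|)\le CH(\lambda).
$$

Let $Y=\mathcal Q\hat j$. By Step 2, $\int_{\mathbb T}\Phi_\lambda(|Y|)\le CH(\lambda)$. Since $\mathcal Q$ depends only on the divergence of its argument, we also have $Y=\mathcal Q(\mathcal F_\gamma)_R$. The weak type bound then gives $|\{|Y|>s\}|\le CW_1/s$. Hence
$$
[Y]\le\int_{|Y|\le\lambda}|Y|^2+(t/\lambda)^{2-p}\int_{|Y|>\lambda}\Phi_\lambda(|Y|)\le C\mathcal D .
$$
Take $J=\hat j-Y$. ∎

### Step 6. Choice of the averaging scale

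Apply Lemma 1 to $(E,J)$. By Lemma 2 and the Lipschitz property of $\operatorname{def}$, we get $[E]+[j]\le C[\rho]+C[j-J]$. The second claim of Lemma 2, together with (9) and Lemma 3, then gives

$$
[V]\le C[\rho]+C(\lambda/R)[v]+C\mathcal D. \tag{14}
$$

It remains to choose $R$ so that $\beta$ is small. This is a quantitative differentiation argument in the spirit of Dorronsoro (1985).

As a function of $u$, the quantity $\beta(z)$ is a seminorm. It vanishes on affine functions and is at most $CR^{-1}(\operatorname{avg}_{B(z,2R)}|u|^2)^{1/2}$. Let $A\ge2$, put $\Delta_R=v_{R/A}-v_{AR}$, and split
$$
u=(u-u_{R/A})+(u_{R/A}-u_{AR})+u_{AR}.
$$
The three terms contribute to $\beta(z)$ as follows.

- The first contributes at most $CV/A$, since $\|u-u_{R/A}\|_{L^2(B(z,2R))}\le(R/A)\|v\|_{L^2(B(z,3R))}$.
- The second contributes at most $CM\Delta_R$, by the planar Sobolev–Poincaré inequality from $W^{1,1}$ to $L^2$.
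- The third contributes at most $CMv/A$, since $|D^2u_{AR}|\le C(AR)^{-1}Mv(z)$ on $B(z,2R)$.

Use $\sqrt{V\beta}\le A^{-1/2}V+A^{1/2}\beta$. For $R\ge A\lambda$ we obtain
$$
\rho\le CA^{-1/2}(V+Mv)+CA^{1/2}M\Delta_R+g+b .
$$
Insert this in (14), and use (9), (10) and the bound on $[g]$. With $C$ independent of $A$,
$$
[V]\le CA^{-1/2}[V]+CA[\Delta_R]+C(R/\lambda)^2\mathcal D .
$$
Since $v$ is bounded, $[V]$ is finite. Fix $A=A(\kappa,p)$ large enough to absorb the first term. Then

$$
[v]\le C[\Delta_R]+C(R/\lambda)^2\mathcal D\qquad(R\ge A\lambda). \tag{15}
$$

Take $R_i=2^iA\lambda$ for $1\le i\le N$. The functions $\Delta_{R_i}$ are convolutions of $v$ with dyadic dilates of one smooth, compactly supported kernel of mean zero. Thus $\mathcal Sv=(\sum_i|\Delta_{R_i}|^2)^{1/2}$ is a Littlewood–Paley square function, and $[\mathcal Sv]\le C[v]$ uniformly in $N$ and $\lambda$. By concavity of $\Phi_t(\sqrt{\cdot})$,
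$$
\frac1N\sum_{i=1}^N[\Delta_{R_i}]\le[N^{-1/2}\mathcal Sv]\le CN^{-1/2}[v].
$$
Averaging (15) over $i$ gives $[v]\le CN^{-1/2}[v]+C4^N\mathcal D$. A large fixed $N$ yields $[v]\le C\mathcal D$, which is (3). ∎

## Appendix C. Proof of Proposition 2

A *finite laminate* is a probability measure on matrices obtained from a point mass by finitely many splittings. Each splitting replaces an atom by two atoms that have the same barycenter and differ by a matrix of rank one.

We use the following standard fact (see Müller, 1999). If a finite laminate on $2\times2$ matrices has barycenter $0$, then there are maps in $C_c^\infty((0,1)^2;\mathbb R^2)$ with uniformly bounded gradients whose gradient distributions converge weakly to it.

**The laminate.** Write $(a,b)$ for $\operatorname{diag}(a,b)$. Changing a single coordinate is a rank-one change.

First split $0$ into the four atoms $(\pm1,\pm K)$ with equal weights. Put $P_n=(-n,nK)$ and $\theta=K/(K+1)=p_\kappa/2$. For $n=1,\dots,N-1$, perform the splittings
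$$
\begin{aligned}
P_n&=\frac{\theta}{n+\theta}\Big(\frac nK,\,nK\Big)+\frac n{n+\theta}\,(-n-1,\,nK),\\
(-n-1,\,nK)&=\frac\theta{n+1}\,(-n-1,\,-n-1)+\Big(1-\frac\theta{n+1}\Big)P_{n+1},
\end{aligned}
$$
together with their negatives. The mass that reaches $\pm P_n$ is
$$
\frac12\prod_{i=1}^{n-1}\frac i{i+\theta}\Big(1-\frac\theta{i+1}\Big)\asymp n^{-p_\kappa}.
$$
Stage $n$ leaves mass $\asymp n^{-p_\kappa-1}$ on atoms with $|a|\asymp|b|\asymp n$. Every final atom other than $\pm P_N$ has $b/a\in\{1,K,\kappa\}$.

Choose a smooth function on matrices, with values in $[1,\kappa]$, that equals $b/a$ at those atoms. Let $(U,S)$ be a map from the approximating sequence, and let $m$ be this function evaluated at $D(U,S)$. Put $J=(\partial_2S,-\partial_1S)$.

At an atom $(a,b)$ we have $m\nabla U-J=(ma-b,0)$, which vanishes except at $\pm P_N$. Far enough along the sequence, therefore,

$$
\int|m\nabla U-J|\le CN^{1-p_\kappa},\qquad
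\int|\nabla U|^2\le CN^{2-p_\kappa},\qquad
\int|\nabla U|^q\ge c\sum_{n=1}^{N-1}n^{q-p_\kappa-1}, \tag{16}
$$

uniformly for $q\in[1,2]$.

**The marginals.** Let $\mu$ be the normalization of $m\,dx$. Put $\psi=\frac12|x|^2+\tau U$, $T=\nabla\psi$ and $\nu=T_\#\mu$. For small $\tau$ we have $\frac12I\preceq D^2\psi\preceq2I$. Then $T$ is a diffeomorphism of $\Omega$ and is the Brenier map, with $v=\tau\nabla U$. The stated bounds on $W_2$ and on the moments follow from (16).

The flow $X_s$ of the field $J/m$ preserves $\mu$, because $\operatorname{div}J=0$. Hence $T\circ X_{-\tau}$ also sends $\mu$ to $\nu$. Its displacement is $\tau(\nabla U-J/m)+O(\tau^2)$. For $\tau$ small enough, depending on $U$ and $S$, this gives $W_1\le C\tau N^{1-p_\kappa}$.

**Plans within the budget.** We use the stability argument of Ambrosio reported by Gigli (2011). Since $D^2\psi\preceq2I$,
$$
\psi(x)+\psi^*(y)-x\cdot y\ge\tfrac14|y-T(x)|^2 .
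$$
For any $\pi\in\Pi(\mu,\nu)$, the left side integrates to $\frac12(c_2(\pi)-W_2^2)$. Every plan that is feasible in (1) therefore satisfies $\int|y-T(x)|^2\,d\pi\le2\delta W_2^2$. It follows that $c_1(\pi)\ge\int|v|\,d\mu-\sqrt{2\delta}\,W_2$. ∎

## Appendix D. Proof of Theorem 3

For $q=2$, (5) holds with $C=1$. Let $p_\kappa<q<2$, choose $p_\kappa<p<r<q$, and put $\lambda_0=W_2^2/W_1$.

Fix $\theta\in(0,1)$ so small that the constant in (3) satisfies $C\theta^{2-p}\le\frac12\theta^{2-r}$. Define
$$
X_i=\frac{H(\theta^i\lambda_0)}{\theta^{i(2-r)}W_2^2}.
$$
Then $X_0\le1$, and Theorem 2 gives
$$
X_{i+1}\le\tfrac12X_i+C\theta^{r-2}\theta^{i(r-1)}\le\tfrac12X_i+C .
$$
So $X_i\le C$ for all $i$. Since $H$ is nondecreasing, $H(t)\le C(t/\lambda_0)^{2-r}W_2^2$ for $t\le\lambda_0$.

For every $t>0$ we also have $t^2\mu\{|v|>t\}\le H(t)\le W_2^2$. Thus
$$
\mu\{|v|>t\}\le C\,\frac{W_2^2}{\lambda_0^2}\,\min\big((t/\lambda_0)^{-r},\,(t/\lambda_0)^{-2}\big).
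$$
Integrating against $qt^{q-1}\,dt$ gives $\int|v|^q\,d\mu\le CW_2^2\lambda_0^{q-2}$, which is (5).

Conversely, let $1\le q\le p_\kappa$. For the examples of Proposition 2,
$$
W_1^{2-q}W_2^{2q-2}\le C\tau^qN^{q-p_\kappa}.
$$
The left side of (5) is at least $c\tau^q$, and it is at least $c\tau^q\log N$ when $q=p_\kappa$. Hence (5) fails as $N\to\infty$. ∎

## Appendix E. Proof of Theorem 1

**Upper bound.** Choose $q\in(p_\kappa,2)$ with $(q-1)/(2-q)\le\alpha_\kappa+\epsilon$. For $0<s\le1$, put $t=sW_2^2/W_1$. By Theorem 3,
$$
I(t)\le t^{1-q}\int|v|^q\,d\mu\le Cs^{1-q}W_1 .
$$
By (2), there is a constant $C_1\ge1$ such that
$$
c_1(\pi_t)\le C_1s^{1-q}W_1,\qquad c_2(\pi_t)\le\big(1+C_1s^{2-q}\big)W_2^2 .
$$
Take $s=(\delta/C_1)^{1/(2-q)}$. Then $\pi_t$ is feasible in (1), and
$$
F(\delta)\le C\delta^{-(q-1)/(2-q)}W_1\le C\delta^{-\alpha_\kappa-\epsilon}W_1 .
$$

**Lower bound.** Since $F(\delta)\ge W_1$, it suffices to treat small $\delta$. Apply Proposition 2 with $N=\lfloor(c_0/\delta)^{1/(2-p_\kappa)}\rfloor$.

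For a small constant $c_0=c_0(\kappa)$, we have $\sqrt{2\delta}\,W_2\le C\sqrt{c_0}\,\tau\le\frac12\int|v|\,d\mu$. Therefore
$$
\frac{F(\delta)}{W_1}\ge c\,N^{p_\kappa-1}\sum_{n=1}^{N-1}n^{-p_\kappa}.
$$
The right side is at least $c\,\delta^{-(p_\kappa-1)/(2-p_\kappa)}=c\,\delta^{-\alpha_\kappa}$. When $\kappa=1$ we have $p_\kappa=1$, and it is at least $c\log(1/\delta)$. ∎
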